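# Constant Gains Suffice for Almost-Global Barometer-Aided Attitude Estimation at Bounded Speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** A barometer can supply the attitude information that an accelerating vehicle lacks when it has no velocity sensor. Tchonkeu, Berkane and Hamel recently proposed two Riccati observers for this purpose. One is almost globally asymptotically stable (AGAS), and the other is locally exponentially stable (LES) under a weaker observability condition.

We show that one constant gain matrix achieves both properties under the weaker condition. We assume exact inertial, barometric and magnetic measurements, a non-vertical magnetic field, and known bounds on speed and specific force, from which a small gain is chosen. The observer has five states. It converges from almost every initial condition without any excitation, and it is LES exactly when the linearized model is uniformly observable.

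We then bound what can be achieved by smooth memoryless gains that exponentially stabilize the observable errors in hover. An exact integral identity ties their damping to a transient amplification that is exponential in the speed bound. The constant gain attains this lower bound within a factor $\sqrt e$. Moreover, every such observer that is LES on all small, exciting, closed flights must be Lyapunov unstable in hover, as ours is.

## I. Introduction

An accelerometer indicates the vertical only when the vehicle is not accelerating. The complementary filter [3] therefore needs an aiding sensor in maneuvering flight. When that sensor measures velocity, simple observers with fixed tuning parameters are available [4], [5].

Tchonkeu, Berkane and Hamel [1], [2] replaced the velocity sensor with a barometer. Their two-stage observer is AGAS when a linear model of the altitude and tilt is uniformly observable. Their one-stage observer, built on [6], needs less excitation but has only a local guarantee. Counting the Riccati matrices, the two designs have 23 and 20 states. The comparison in [1] suggests a trade-off between excitation and domain of attraction, and it leaves open whether the Riccati equation is needed.

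Constant-gain design has also been proposed as a goal for scalar attitude measurements [7]. The closest result is the complementary filter of Melis et al. [8], whose outputs are algebraic functions of the attitude. A barometer sees the attitude only through two integrations. In adaptive estimation, such a phase lag can destabilize a gradient update [11], and the classical remedy is to filter the regressor with extra states [9], [10]. Here the regressor is the eastward acceleration. Its sign keeps changing, so an observer would seem to need at least that sign to know which way to correct the attitude.

We show that it does not. At bounded speed and specific force, it suffices to rotate the estimate about the magnetic field at a rate equal to a small constant times the altitude error. The contributions are as follows.

1. With this constant gain, the one-stage observer of [1] is LES if and only if the eastward position stays persistently away from affine functions of time. No bounded time-varying gain can work under a weaker condition (Lemma 1 and Theorem 1).
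2. If the gain is below an explicit threshold that depends on the speed and force bounds, the observer converges almost globally on every such flight, excited or not (Theorem 2).
3. For all smooth memoryless gains that exponentially stabilize the observable errors in hover, we prove a sharp lower bound on transient amplification. We also show that instability in hover and failure at unbounded speed are unavoidable for any such observer that is LES on all small, exciting, closed flights (Theorems 3 and 4).

The mechanism is vibrational stabilization, as in Kapitza's pendulum [12]. It has been developed for systems of relative degree three using fast periodic gains chosen by the designer [13], [14]. Here the vibration is the flight itself, which need not be fast or periodic, so we replace averaging with exact identities. Observers that converge without being Lyapunov stable appear in [15]. Our integral identity is a relative of Bode's resistance integral [16], and the proof of Theorem 4 uses the duality between scheduled observers and scheduled controllers [17].

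Section II fixes the notation and Section III states the problem. Section IV presents the observer, Section V gives the lower bounds, and Section VI concludes. Proofs are in the appendices.

## II. Preliminary Material

The canonical basis of $\mathbb R^3$ is $e_1,e_2,e_3$. The Euclidean norm is $|\cdot|$, and $x^\times y=x\times y$. A pair $(A(t),C)$ is *uniformly observable* (UO) if there are $T,\mu>0$ such that every solution of $\dot x=A(t)x$ satisfies
$$\int_t^{t+T}|Cx(s)|^2ds\ge\mu|x(t)|^2\qquad\text{for all }t\ge0 .$$
Exponential stability is always meant uniformly in the initial time. An equilibrium is AGAS if it is stable and attracts all initial conditions outside a set of measure zero.

We use three standard facts from [18, Theorem 4.15, Lemma 8.2 and Theorem 8.2].

- **(F1)** Suppose the Jacobian of a vector field is bounded and Lipschitz near an equilibrium, uniformly in time. Then the equilibrium is LES if and only if the linearization is exponentially stable.
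- **(F2)** An integrable function on $[0,\infty)$ with bounded derivative tends to zero.
- **(F3)** An equilibrium of a smooth autonomous system is unstable if it is unstable on a center manifold.

## III. Problem Description

We use the model of [1] with exact measurements, as in its stability theorems:
$$\dot p=v,\qquad \dot v=Ra+ge_3,\qquad \dot R=R\omega^\times,\qquad h=e_3^\top p,\qquad m_{\mathcal B}=R^\top m. \tag{1}$$
The specific force $a$, angular velocity $\omega$, altitude $h$ and magnetic direction $m_{\mathcal B}$ are measured. The signals $a$ and $\omega$ are continuous. Write $a_{\mathcal I}=Ra$ and $v_h=\dot h$.

The known unit vector $m$ is not vertical. We point $e_1$ to magnetic north, so that $m=(c,0,m_3)^\top$ with $c>0$. Then $p_2=e_2^\top p$ is the eastward position.

**Assumption 1.** For all $t\ge0$, $|a(t)|\le\bar a$ and $|v(t)|\le\bar v$.

The time average of $a_{\mathcal I}$ is then $-ge_3$, so $\bar a\ge g$.

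The one-stage observer of [1] has the form
$$\dot{\hat h}=\hat v_h+\delta_1,\qquad \dot{\hat v}_h=g+e_3^\top\hat Ra+\delta_2,\qquad \dot{\hat R}=\hat R\omega^\times+\delta_3^\times\hat R. \tag{2}$$
Its errors $\tilde h=h-\hat h$, $\tilde v_h=v_h-\hat v_h$ and $\tilde R=R\hat R^\top$ obey
$$\dot{\tilde h}=\tilde v_h-\delta_1,\qquad \dot{\tilde v}_h=(e_3-\tilde Re_3)^\top a_{\mathcal I}-\delta_2,\qquad \dot{\tilde R}=-\tilde R\delta_3^\times. \tag{3}$$
The output error is $(\tilde h,\tilde y_m)$, where $\tilde y_m=m-\hat Rm_{\mathcal B}$. In the coordinates $x=(\tilde h,\tilde v_h,\lambda)$ with $\tilde R=\exp(\lambda^\times)$, the linearized model is
$$A(t)=\begin{bmatrix}0&1&0\\0&0&-e_3^\top a_{\mathcal I}^\times\\0&0&0_{3\times3}\end{bmatrix},\qquad C=\begin{bmatrix}1&0&0\\0&0&-m^\times\end{bmatrix}. \tag{4}$$

In [1], the innovation $\delta=(\delta_1,\delta_2,\delta_3)$ comes from a Riccati equation. Our objective is to determine what is possible when $\delta$ has no dynamics of its own.

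## IV. Proposed Observer Design

### A. Constant-Gain Architecture

For constants $\ell,\kappa>0$, take
$$\boxed{\ \delta_1=2\ell\,\tilde h,\qquad \delta_2=\ell^2\,\tilde h,\qquad \delta_3=\ell\,m\times\tilde y_m+\frac{\kappa\ell^2}{c}\,\tilde h\,m.\ } \tag{5}$$
This is a constant matrix times the output error. The accelerometer enters only through the prediction term of (2).

The error dynamics reduce to a third-order system. Every $\tilde R$ with $\tilde Rm\ne-m$ factors as
$$\tilde R=S\exp(\theta m^\times),\qquad S=\exp(\sigma u^\times),\qquad u\perp m,\quad |u|=1,\quad 0\le\sigma<\pi .$$
In these variables, $m\times\tilde y_m=\sin\sigma\,\exp(-\theta m^\times)u$. The last equation of (3) is therefore solved by
$$\dot u=0,\qquad \dot\sigma=-\ell\sin\sigma,\qquad \dot\theta=-\kappa\ell^2\tilde h/c .$$
Thus $S(t)$ depends only on $S(0)$, and $\sigma=O(e^{-\ell t})$.

Let a prime denote differentiation with respect to $\tau=\ell t$. Set $\xi=-\kappa\ell\tilde h/c$ and $\eta=-\kappa(\tilde v_h-\ell\tilde h)/c$. Then
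$$\theta'=\xi,\qquad \xi'=-\xi+\eta,\qquad \eta'=-\eta+f(\tau,\theta), \tag{6}$$
where
$$f=-\frac{\kappa}{c\ell}\big(e_3-S\exp(\theta m^\times)e_3\big)^\top a_{\mathcal I}.$$
With $m_\perp=m\times e_2$, Rodrigues' formula gives
$$e_3-\exp(\theta m^\times)e_3=c\,[(1-\cos\theta)m_\perp+\sin\theta\,e_2]. \tag{7}$$
Consequently,
$$f=q_1(1-\cos\theta)+q_2\sin\theta+d(\tau,\theta),\qquad |d|\le d_0e^{-\tau}, \tag{8}$$
where $d_0>0$ depends on $S(0)$, and
$$q_1=\bar q+Q_1',\qquad q_2=Q_2',\qquad \bar q=\frac{\kappa gc}{\ell},\qquad Q_1=-\kappa m_\perp^\top v,\qquad Q_2=-\kappa e_2^\top v .$$
Put $\varepsilon=\kappa\bar a/\ell$ and $\nu=\kappa\bar v$. Under Assumption 1,
$$q_1^2+q_2^2\le\varepsilon^2,\qquad Q_1^2+Q_2^2\le\nu^2,\qquad |\partial_\theta f|\le\varepsilon. \tag{9}$$

### B. Observability Analysis

The relevant excitation condition involves a single scalar signal.

**Condition (E).** There are $T,\mu>0$ such that, for every $t\ge0$ and every affine function $\varphi$,
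$$\int_t^{t+T}(p_2(s)-\varphi(s))^2\,ds\ge\mu .$$

**Lemma 1.** *Suppose $|a|\le\bar a$.*

1. *The pair (4) is UO if and only if (E) holds.*
2. *Uniform observability of the two-stage model of [1] implies (E).*
3. *If $\dot x=(A(t)-K(t)C)x$ is exponentially stable for some bounded continuous gain $K$, then (E) holds.*

*Proof.* See Appendix A. ∎

Thus (E) is equivalent to the hypothesis of the local theorem of [1]. It is strictly weaker than the hypothesis of the almost-global theorem. For example, an east–west oscillation satisfies (E) but leaves the two-stage model unobservable, because $e_1^\top a_{\mathcal I}\equiv0$.

We state (E) in terms of position because the acceleration criteria in [1, Lemmas 1 and 2] need more regularity than is stated there. The continuous bounded signal $a_{\mathcal I}=(\cos t^2,\sin t^2,-g)$ meets both criteria. However, its velocity converges, so (E) fails.

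### C. Stability Analysis

**Theorem 1.** *Let Assumption 1 hold, and let $0<\kappa\le 4\ell/(27\bar a)$. Then the zero error of the observer (2), (5) is LES if and only if (E) holds.*

*Proof.* See Appendix B. ∎

This gain condition does not involve $\bar v$. The result cannot be obtained by freezing time. The frozen characteristic polynomial of (6) is $s(s+1)^2-q_2$, which has a positive root whenever the vehicle accelerates westward. The first-order effects of eastward and westward acceleration cancel because the velocity is bounded. The proof shows that the remainder is always dissipative.

**Theorem 2.** *Let Assumption 1 hold, and let*
$$0<\kappa\le\frac{gc}{10\,\bar a\,(\bar v+10\,\bar a/\ell)}. \tag{10}$$
*Then the errors of (2), (5) satisfy $(\tilde h,\tilde v_h,\tilde R)\to(0,0,I_3)$ for almost every initial estimate, with no excitation assumption. If (E) also holds, the zero error is both AGAS and LES.*

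*Proof.* See Appendix C. ∎

At bounded speed, a five-state observer therefore has both guarantees of [1] under the weaker of their two hypotheses.

Some restriction such as the speed bound is needed by every observer. Take $a_{\mathcal I}=m\cos t+e_2\sin t$. By (7), the attitudes $R$ and $\exp(\pi m^\times)R$ belong to two flights with identical measurements. Both flights satisfy (E) and have unbounded speed. No observer can converge almost globally on both.

The design has costs. The gain allowed by (10) is small, so convergence is slow. The estimate may also make a full turn about $m$ before it settles, and in hover the zero error is not Lyapunov stable. The next section shows that low damping and instability in hover are not peculiar to (5).

## V. Limits of Memoryless Designs

Call the observer (2) *memoryless* if $\delta$ is a smooth function of $(\hat h,\hat v_h,\hat R,a,\omega,h,m_{\mathcal B})$ that vanishes whenever $\tilde h=0$ and $\tilde y_m=0$. This allows arbitrary smooth gain scheduling on the current measurements and estimates.

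For lower bounds, it is enough to consider *test flights*. These have $R=I_3$, $h=0$, and a horizontal acceleration $\alpha(t)\in\mathbb R^2$. Hover is the case $\alpha=0$. A test flight is *rich* if $\alpha$ is smooth and periodic and the functions $1,\alpha_1,\alpha_2$ are linearly independent. By periodicity, a rich flight satisfies (E) and both acceleration criteria of [1].

On a test flight, the linearized error obeys $\dot x=M(\alpha(t))x$ with $M$ smooth. Denote its transition matrix by $\Phi$, and define
$$n=(0,0,m),\qquad b=(0,c,0_3),\qquad b_1=(c,0,0_3).$$
The innovation vanishes on the plane spanned by $n$ and $b$. Hence, whatever the gains,
$$M(\alpha)n=\alpha_2b,\qquad M(\alpha)b=b_1. \tag{11}$$

In particular, $M_0=M(0)$ has a zero eigenvalue. Call the observer *regular* if the other four eigenvalues have negative real parts. This means that the errors observable in hover decay exponentially in the linearized model. For a regular observer, define $\psi_0$ and $\gamma$ by
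$$\psi_0^\top M_0=0,\qquad \psi_0^\top n=1,\qquad \gamma=\psi_0^\top b .$$
The observer (5) is regular. For it, $\psi_0^\top x=\theta+\xi+\eta$, so $\gamma=-\kappa$.

We compare two performance measures.

- *Damping.* On the flight $\alpha=(0,a_0\cos\Omega t)$, the leading Floquet exponent has the form $-a_0^2\,\Gamma(\Omega)+o(a_0^2)$ as $a_0\to0$. The total damping is $\mathcal D=\int_0^\infty\Gamma(\Omega)\,d\Omega$.
- *Amplification.* Given $\bar\alpha,\bar v>0$, let $\mathcal G$ be the supremum of $n^\top\Phi(T,0)n$ over all $T$ and all test flights with $|\alpha|\le\bar\alpha$ and $|v|\le\bar v$ on $[0,T]$. It measures how much a small attitude error about $m$ can grow.

**Theorem 3.** *Every regular memoryless observer satisfies*
$$\int_0^\infty\Gamma(\Omega)\,d\Omega=\frac\pi4\gamma^2\qquad\text{and}\qquad \mathcal G\ge\exp\!\Big(4\bar v\sqrt{\mathcal D/\pi}\Big). \tag{12}$$
*For the observer (5) with $\kappa\le4\ell/(27\bar\alpha)$,*
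$$\Gamma(\Omega)=\frac{\kappa^2\ell^3}{(\ell^2+\Omega^2)^2}\qquad\text{and}\qquad \mathcal G\le\sqrt e\,\exp\!\Big(4\bar v\sqrt{\mathcal D/\pi}\Big).$$

*Proof.* See Appendix D. ∎

The total damping is fixed by the gain in hover. Scheduling the gain on the measured acceleration can only move damping from one frequency to another. Among regular memoryless observers with a given positive total damping, the constant gain with $\ell$ large enough has the least amplification, up to the factor $\sqrt e$.

For example, replacing the last term of (5) with a gradient correction proportional to $\tilde h\,(\hat Ra)\times e_3$ gives $\gamma=0$. Any damping it provides at one frequency is then paid for by instability at another. The next theorem covers all designs with $\gamma=0$, including those for which $\Gamma\equiv0$.

**Theorem 4.** *Consider a regular memoryless observer, and let $\bar\alpha,\bar v>0$.*

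1. *If $\gamma=0$, there is a rich test flight with periodic position, $|\alpha|\le\bar\alpha$ and $|v|\le\bar v$ on which the zero error is not LES.*
2. *If $\gamma\ne0$, the zero error is Lyapunov unstable in hover. It also fails to be LES on some rich test flight with $|\alpha|\le\bar\alpha$ and unbounded speed.*

*Proof.* See Appendix E. ∎

A regular memoryless observer that is LES on all small, rich, closed flights must therefore be unstable in hover. No regular memoryless observer satisfies Theorem 1 with the speed bound removed.

## VI. Conclusion

With exact measurements and known bounds on speed and specific force, barometer-aided attitude estimation needs neither a Riccati equation nor a choice between weak excitation and almost-global stability. A small constant gain gives AGAS and LES under the weakest condition that permits LES with a bounded gain.

Dynamic gains remain useful, and Theorems 3 and 4 identify why. A regular memoryless observer pays for damping with exponential amplification, and it cannot be both stable in hover and LES on all exciting flights. These results are analytical, and we do not claim that (5) outperforms the observers of [1] on noisy data. The largest gain for which Theorem 2 holds remains open.

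## Appendix A: Proof of Lemma 1

For any affine $\varphi$, the function
$$x=\big(c(p_2-\varphi),\ c(\dot p_2-\dot\varphi),\ m\big) \tag{13}$$
solves $\dot x=Ax$. It satisfies $|x|\ge1$ and $|Cx|=c|p_2-\varphi|$. Hence UO implies (E).

Conversely, assume (E). Along any solution, $\lambda=\theta m+\lambda_\perp$ is constant, where $\lambda_\perp\perp m$. Let $J$ be the $L^2$ norm of the output on $[t,t+T]$. All constants below are independent of $t$.

The magnetic output gives $|\lambda_\perp|=O(J)$. The altitude output equals $c\theta p_2$ plus an affine function plus $O(|\lambda_\perp|)$, so (E) gives $|\theta|=O(J)$. The same output also equals $\tilde h(t)+\tilde v_h(t)(s-t)+O(|\lambda|)$. Therefore $|x(t)|=O(J)$, which proves item 1.

The homogeneous two-stage model of [1] is $\dot h=v_h$, $\dot v_h=a^\top z$, $\dot z=-\omega^\times z$, with output $h$. It has the solution $(p_2-\varphi,\ \dot p_2-\dot\varphi,\ R^\top e_2)$, whose norm is at least one. This proves item 2.

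For item 3, suppose the transition matrix of $A-KC$ is bounded by $C_1e^{-r(t-s)}$ with $r>0$, and that $\|K\|\le C_2$. Let $T\ge1$, and let $J$ be the output norm of (13) on $[t,t+T]$. If $J\le1$, the bound $|\ddot p_2|\le\bar a$ gives $|x(t)|\le C_3$, where $C_3$ depends only on $\bar a$. Writing $\dot x=(A-KC)x+KCx$, we obtain
$$1\le|x(t+T)|\le C_1C_3e^{-rT}+C_1C_2\sqrt T\,J .$$
Choose $T$ so that the first term is at most $1/2$. Then $J$ has a positive lower bound independent of $t$ and $\varphi$, which is (E). ∎

## Appendix B: Proof of Theorem 1

Necessity follows from (F1) and Lemma 1.

For sufficiency, write $\lambda=\theta m+\lambda_\perp$ in the linearized error system. The component $\lambda_\perp$ obeys $\lambda_\perp'=-\lambda_\perp$ and enters the other equations through a bounded coefficient. By (F1), it suffices to prove exponential stability of
$$\theta'=\xi,\qquad \xi'=-\xi+\eta,\qquad \eta'=-\eta+q_2\theta,\qquad |q_2|\le 4/27. \tag{14}$$

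While $\theta>0$, the ratios $\rho=\xi/\theta$ and $\zeta=\eta/\theta$ satisfy
$$\rho'=\zeta-\rho(1+\rho),\qquad \zeta'=q_2-\zeta(1+\rho). \tag{15}$$
The box $|\rho|\le1/3$, $|\zeta|\le2/9$ is forward invariant. Indeed, $1+\rho\ge2/3$ in the box. Thus $|\rho|(1+\rho)\ge|\zeta|$ on the faces $|\rho|=1/3$, and $|\zeta|(1+\rho)\ge|q_2|$ on the faces $|\zeta|=2/9$. Since $\theta'=\rho\theta$, solutions that start in the box keep $\theta>0$.

Direct differentiation using (15) gives
$$\Big(\log\theta+\zeta+\rho+\tfrac12\rho^2-Q_2\Big)'=-(2+\rho)\rho^2\le-\tfrac53\rho^2. \tag{16}$$

Eliminating $\zeta$ from (15) gives
$$q_2=\rho''+\big(2\rho+\tfrac32\rho^2\big)'+\rho(1+\rho)^2 .$$
Also, $q_2=-\kappa\ell\,p_2''$. Integrating twice on any window of length $\ell T$, we find an affine $\varphi$ such that
$$-\kappa\ell\,(p_2-\varphi)=\rho+\int\big(2\rho+\tfrac32\rho^2\big)+\iint\rho(1+\rho)^2 .$$
As $|\rho|\le1/3$, the $L^2$ norm of the right side is at most a fixed multiple of that of $\rho$. Condition (E) therefore gives $\int\rho^2\ge\mu_1>0$ on every such window.

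Since $Q_2$ is bounded, (16) shows that solutions starting in the box decay exponentially, uniformly in the initial time. The initial vectors $(1,0,0)$, $(1,1/3,0)$ and $(1,0,2/9)$ are of this kind and span $\mathbb R^3$. Hence (14) is exponentially stable. ∎

## Appendix C: Proof of Theorem 2

Since $gc\le\bar a$, condition (10) implies
$$100\varepsilon+10\nu\le1,\qquad 100\varepsilon^2+10\varepsilon\nu\le\bar q. \tag{17}$$
Discard the null set $\tilde R(0)m=-m$, and regard $\theta$ as a real variable. Solutions of (6) exist for all time because $f$ is bounded. Differential inequalities for Lipschitz functions are understood almost everywhere.

We show that, once $S(0)$, $\xi(0)$ and $\eta(0)$ are fixed, only countably many values of $\theta(0)$ fail to converge.

**Step 1: An invariant cone.** Define
$$w=2|\sin(\theta/2)|,\qquad Z=\sqrt{\xi^2+\eta^2}+2d_0e^{-\tau}.$$
Equations (6), (8) and (9) give $Z'\le-Z/2+\varepsilon w$ and $|w'|\le Z$. Therefore
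$$(Z-3\varepsilon w)'\le-\tfrac13(Z-3\varepsilon w), \tag{18}$$
so the inequality $Z\le3\varepsilon w$ persists once it holds.

If it never holds, then $Z'\le-Z/6$ and $w<Z/(3\varepsilon)$, so the error converges. We may therefore assume that it holds from some time on. Then $w>0$ and $w'\ge-3\varepsilon w$. In particular, for a fixed integer $j$,
$$\beta:=\theta/2-\pi j\in(0,\pi).$$
The error converges if and only if $\sin\beta\to0$.

**Step 2: An exact identity.** Set $\rho=\xi/w$, $\zeta=\eta/w$ and $\bar d=d/w$. Then $\rho^2+\zeta^2\le9\varepsilon^2$ and $\bar d=O(e^{-(1-3\varepsilon)\tau})$. These variables obey
$$\begin{aligned}
\beta'&=\rho\sin\beta,\\
\rho'&=-\rho+\zeta-\rho^2\cos\beta,\\
\zeta'&=-\zeta+q_1\sin\beta+q_2\cos\beta-\rho\zeta\cos\beta+\bar d .
\end{aligned} \tag{19}$$
By (F2), every nonconvergent solution satisfies
$$\int^\infty\sin\beta\,d\tau=\infty. \tag{20}$$

Let $y=\log\tan(\beta/2)$, so that $y'=\rho$. Define $W=y+H$, where
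$$H=\rho+\zeta+\tfrac12\rho^2\cos\beta-Q_1\sin\beta-Q_2\cos\beta .$$
By (17), $|H|\le5\varepsilon+\nu\le0.1$. Differentiating along (19) gives
$$W'=\bar q\sin\beta-N+\bar d, \tag{21}$$
where
$$N=\rho\sin\beta\,(Q_1\cos\beta-Q_2\sin\beta)+\rho^2\Big(2\cos\beta+\tfrac12\rho(1+\cos^2\beta)\Big).$$

**Step 3: A nonconvergent solution eventually has $\beta<\pi/4$.** The second term of $N$ is nonpositive for $\beta\ge2\pi/3$. For $\pi/6\le\beta\le2\pi/3$, it is at most $16\varepsilon^2\le32\varepsilon^2\sin\beta$. Hence, whenever $\beta\ge\pi/6$,
$$N\le(3\varepsilon\nu+32\varepsilon^2)\sin\beta\le\tfrac12\bar q\sin\beta .$$

Suppose $\beta(\tau_1)\ge\pi/4$ at a time so late that $\int_{\tau_1}^\infty|\bar d|\le0.1$. As long as $\beta\ge\pi/6$, (21) gives
$$y(\tau)\ge y(\tau_1)-0.3+\frac{\bar q}{2}\int_{\tau_1}^\tau\sin\beta .$$
The values of $y$ at $\beta=\pi/4$ and $\beta=\pi/6$ differ by more than $0.4$. Thus $\beta$ never returns to $\pi/6$, and the inequality holds for all later times. If the solution were nonconvergent, (20) would give $y\to\infty$. Then $\sin\beta\to0$, a contradiction.

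**Step 4: Comparison of two solutions.** Suppose two nonconvergent solutions, labelled $-$ and $+$, share $S(0)$, $\xi(0)$, $\eta(0)$ and the integer $j$. Let $\theta_-(0)<\theta_+(0)$. Write $\Delta$ for the value on solution $+$ minus the value on solution $-$.

Both solve (6) with the same $f$, and $|\partial_\theta f|\le\varepsilon$. Thus (18) also holds with $Z$ replaced by $|(\Delta\xi,\Delta\eta)|$ and $w$ replaced by $|\Delta\theta|$. The former is initially zero, so $|\Delta\theta'|\le3\varepsilon|\Delta\theta|$ for all time. Consequently, $D=\Delta\beta$ satisfies
$$D>0,\qquad D'\ge-3\varepsilon D,\qquad (|\bar d_-|+|\bar d_+|)/D\to0 .$$

Let $E=|(\Delta\rho,\Delta\zeta)|$. On the disc $\rho^2+\zeta^2\le9\varepsilon^2$, the vector $\rho\cos\beta\,(\rho,\zeta)$ has Lipschitz constants $6\varepsilon$ in $(\rho,\zeta)$ and $9\varepsilon^2$ in $\beta$. It follows from (19) that
$$(E/D)'\le-\big(\tfrac12-9\varepsilon\big)E/D+\varepsilon+9\varepsilon^2+o(1).$$
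Since $\varepsilon\le0.01$, we have $E\le3\varepsilon D$ for all large $\tau$.

On the same disc,
$$|\partial_\rho N|\le\nu+13\varepsilon,\qquad |\partial_\beta N|\le3\varepsilon\nu+19\varepsilon^2,$$
$$|\nabla_{(\rho,\zeta)}H|\le\tfrac32,\qquad |\partial_\beta H|\le\nu+5\varepsilon^2 .$$
Together with (17), these bounds give, for large $\tau$,
$$|\Delta N|\le(6\varepsilon\nu+58\varepsilon^2)D\le0.6\,\bar qD,\qquad |\Delta H|\le0.1\,D .$$

By Step 3, eventually $0<\beta_-<\beta_+<\pi/4$. Hence $\Delta\sin\beta\ge D/\sqrt2$. Since $dy/d\beta=1/\sin\beta$, we also have $\Delta y\,\sin\beta_-\le D\le\Delta y$. Thus $0.9\,\Delta y\le\Delta W\le1.1\,\Delta y$, and (21) gives, for large $\tau$,
$$(\Delta W)'\ge0.1\,\bar qD\ge\frac{\bar q}{11}\,\sin\beta_-\;\Delta W .$$
By (20), $\Delta W\to\infty$, so $\Delta y\to\infty$. Since $y_+<0$, this forces $y_-\to-\infty$. Solution $-$ therefore converges, a contradiction.

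**Step 5: The exceptional set.** For fixed $S(0)$, $\xi(0)$ and $\eta(0)$, Step 4 leaves at most one nonconvergent $\theta(0)$ for each integer $j$. The set of nonconvergent initial conditions is Borel, so it has measure zero in the coordinates $(\sigma u,\theta,\xi,\eta)$ by Fubini's theorem. These coordinates map smoothly onto the errors with $\tilde Rm\ne-m$, which proves almost-global convergence.

Finally, $\varepsilon\le0.01<4/27$. Under (E), Theorem 1 supplies LES, and hence AGAS. ∎

## Appendix D: Proof of Theorem 3

**The integral identity.** Expand
$$M(0,\alpha_2)=M_0+\alpha_2M_1+\alpha_2^2M_2+O(\alpha_2^3).$$
By (11), $M_1n=b$, $M_2n=0$ and $M_1b=0$.

Fix $\Omega>0$. At $a_0=0$, the leading Floquet multiplier equals one and is simple. It therefore continues smoothly in $a_0$, with a solution $e^{\chi t}\phi(t)$, where $\phi$ is periodic. Let $\langle\cdot\rangle$ denote the mean over a period, and normalize $\langle\psi_0^\top\phi\rangle=1$. Multiplying $\dot\phi+\chi\phi=M\phi$ by $\psi_0^\top$ and averaging gives
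$$\chi=\langle\psi_0^\top(M-M_0)\phi\rangle .$$
The first-order term is $a_0\gamma\langle\cos\Omega t\rangle=0$. It follows that
$$\phi=n+a_0\operatorname{Re}\big[(i\Omega I-M_0)^{-1}b\,e^{i\Omega t}\big]+O(a_0^2).$$
Substituting back gives $\chi=-a_0^2\Gamma(\Omega)+O(a_0^3)$, with
$$\Gamma(\Omega)=-\tfrac12\operatorname{Re}\ \psi_0^\top M_1(i\Omega I-M_0)^{-1}b. \tag{22}$$

Split $b=\gamma n+b_s$, where $b_s$ lies in the stable subspace of $M_0$. The term $\gamma n$ contributes the purely imaginary quantity $\gamma^2/(i\Omega)$. Hence
$$\Gamma(\Omega)=-\frac12\int_0^\infty k(t)\cos\Omega t\,dt,\qquad k(t)=\psi_0^\top M_1e^{M_0t}b_s .$$
The function $k$ and its derivatives decay exponentially, so $\Gamma$ is bounded and is $O(\Omega^{-2})$. Fourier inversion gives
$$\mathcal D=-\frac\pi4k(0)=-\frac\pi4\psi_0^\top M_1(b-\gamma n)=\frac\pi4\gamma^2 .$$

**The lower bound.** By (11), the eigenvalue of $M(\alpha)$ near zero is $\gamma\alpha_2+O(|\alpha|^2)$. Its spectral projection tends to $n\psi_0^\top$ as $\alpha\to0$, and the other modes decay uniformly. Therefore, for every $\Delta v\in\mathbb R^2$,
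$$\lim_{T\to\infty}\exp\big(T\,M(\Delta v/T)\big)=e^{\gamma\Delta v_2}\,n\psi_0^\top. \tag{23}$$
Let the eastward velocity change slowly between $-\bar v$ and $\bar v$, in the direction given by the sign of $\gamma$. Then (23) yields
$$\mathcal G\ge e^{2|\gamma|\bar v}=\exp\!\big(4\bar v\sqrt{\mathcal D/\pi}\big).$$

**The constant gain.** For (5), the transfer function in (22) is $\kappa^2\ell^2/[s(s+\ell)^2]$, which gives the stated $\Gamma$. The solution starting at $n$ obeys (14) with $\theta=1$ and $\rho=\zeta=0$ initially. On the invariant box, $\zeta+\rho+\rho^2/2\ge-1/2$. Thus (16) gives $\theta\le\exp(2\kappa\bar v+1/2)$. ∎

## Appendix E: Proof of Theorem 4

**Item 1.** We construct the flight backward in time. For a piecewise constant $\alpha$ on $[0,T]$ with $|\alpha|\le\bar\alpha/2$, solve
$$\dot\psi=M(\alpha)^\top\psi,\qquad \psi(0)=\psi_0 .$$
Set $X=n^\top\psi$ and $Y=b^\top\psi$. If the pieces are flown in reverse order, the resulting transition matrix $\Phi$ satisfies $\psi_0^\top\Phi n=X(T)$. By (11),
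$$\dot X=\alpha_2Y,\qquad \dot Y=b_1^\top\psi .$$
In particular, $Y$ is continuously differentiable across switches. Initially, $X=1$, $Y=\gamma=0$ and $\dot Y=\psi_0^\top M_0b=0$.

Suppose first that $Y\equiv0$ for every such input. Then $\psi_0^\top\Phi n=1$ for all of them, and by approximation for all continuous inputs with the same bound. The linearized error does not decay on a sufficiently small circular flight, and (F1) proves the claim.

Otherwise, $Y(T)\ne0$ for some input. Since $Y(T)$ is analytic in the durations of the pieces, these durations can be taken arbitrarily small. Consider the first piece on which $Y\not\equiv0$. At its start, $X=1$ and $Y=\dot Y=0$. On this piece, $Y$ solves a fifth-order linear equation with constant coefficients. It therefore vanishes at the start to some order $j\in\{2,3,4\}$.

We modify the input in three steps. The positive constants $C,c_1,c_2,c_3$ below do not depend on the small parameter $s$.

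1. Stop this piece after time $s$ and discard the later pieces. Then $X\ge1-Cs^{j+1}$, and $|\dot Y|$ is at least a positive multiple of $s^{j-1}$.
2. Continue with $\alpha=0$, which leaves $X$ unchanged. Over one time unit, the possible functions $Y$ form a finite-dimensional space, on which $\max|\dot Y|\le C\max|Y|$. Stop where $|Y|$ reaches its maximum $Y_*$. At that time, $Y_*\ge c_1s^{j-1}$ and $|\dot Y|\le CY_*$.
3. Apply the constant input $\alpha=(0,\pm\bar\alpha/2)$, with the sign of $Y$, for time $r=c_2s^{(j-1)/2}$. Since $\ddot Y$ is bounded, $Y$ changes by at most $CY_*r+Cr^2$. This is at most $Y_*/2$ when $c_2$ and $s$ are small.

At the end of this input,
$$X\ge1-Cs^{j+1}+c_3s^{3(j-1)/2}.$$
Because $j\le4$, we have $3(j-1)/2<j+1$. Hence $X>1$ for small $s$. We have obtained a maneuver with $\psi_0^\top\Phi n>1$ and with $\int|\alpha|$ as small as we wish.

Let $\Delta v$ be its net change of velocity. After the maneuver, apply the constant acceleration $-\Delta v/T_1$ for time $T_1$, and repeat periodically. By (23) with $\gamma=0$, the transition matrix over one period tends to $n\psi_0^\top\Phi$ as $T_1\to\infty$. This limit has the eigenvalue $\psi_0^\top\Phi n>1$. Fix $T_1$ so large that the spectral radius exceeds one.

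That property survives small changes of $\alpha$ in $L^1$. Mollify $\alpha$ and add a small circular acceleration of the same period, so that the flight is rich and $\alpha$ still has zero mean. Choose the velocity with zero mean as well. The position is then periodic. The speed is at most the integral of $|\alpha|$ over one period, which can be made smaller than $\bar v$. By (F1), the zero error is not LES on this flight.

**Item 2.** In hover, the error system is autonomous, say $\dot x=\mathcal F(x)$. The innovation vanishes at $x=\theta n$, so (3) and (7) give
$$\mathcal F(\theta n)=-gc\,(1-\cos\theta)\,b .$$
A center manifold has the form $x=\theta n+O(\theta^2)$, with $\theta=\psi_0^\top x$. Since $\psi_0^\top M_0=0$, the dynamics on it are
$$\dot\theta=-\tfrac12\gamma gc\,\theta^2+O(\theta^3).$$
For $\gamma\ne0$, the origin of this equation is unstable, and (F3) applies.

Finally, take a small constant $\alpha_0$ with $\gamma\alpha_0>0$. The matrix $M(0,\alpha_0)$ has the positive eigenvalue $\gamma\alpha_0+O(\alpha_0^2)$. Add to this acceleration a sufficiently small nonzero multiple of $(\cos t,\sin t)$. The resulting flight is rich, has unbounded speed, and retains a Floquet multiplier of modulus greater than one. By (F1), the zero error is not LES. ∎
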